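\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\otoc}{{\rm OTOC}}
\newcommand{\Ifree}{I_{\rm free}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{{\rm i}}
\newcommand{\sE}{\mathcal E}
\newcommand{\sG}{\mathcal G}
\newcommand{\sL}{\mathcal L}
\newcommand{\sR}{\mathcal R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Freeness, higher-point OTOCs and\\ free mutual information in SYK models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when operators become freely independent in models of $N$ Majorana fermions, and how the out-of-time-ordered correlators (OTOCs) and the free mutual information (FMI) behave on the way. We prove two main results. The first holds in the SYK model at any fixed positive temperature, and in any $O(N)$-invariant ensemble at infinite temperature. Few-body operators at different times are asymptotically free if and only if a single OTOC of fermion bilinears tends to zero for each pair of times. The second is an explicit formula for every higher-point OTOC of the Brownian SYK model through the scrambling window. It applies to two disjoint Majorana strings, one of fixed length and one of length at most $N^{1/100}$. In the Brownian model, few-body freeness therefore sets in at all orders within a time $O(1)$ of the scrambling time. If one string is long, the FMI stays infinite after the four-point OTOC has decayed, for a time proportional to the logarithm of the length. If the other length is then also sent to infinity, the initial decay of the FMI is $\sum_{j\geq1}\otoc_2^{2j^2}/j$, and the FMI later returns from zero to infinity. Throughout, $N$ tends to infinity before the number of moments kept in the FMI.
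\end{abstract}

\tableofcontents

\section{Introduction and summary of results}

In a chaotic quantum many-body system, a simple operator $A(t)$ is expected eventually to lose every algebraic relation with a simple operator $B$ at time zero. The precise form of this expectation is free independence. For traceless $A$ and $B$ with $A^2=B^2=1$, it says that all of the correlators
\begin{equation}
\otoc_n=\tau\big[(A(t)B)^n\big],\qquad n=1,2,\dots
\end{equation}
vanish, where $\tau$ is the normalized trace. The usual scrambling time is defined by the decay of just one of them, the four-point function $\otoc_2$.

Vardhan and Wang~\cite{VW} gave the whole sequence a physical meaning. Their free mutual information (FMI) measures the volume of operators that have the same joint moments with $B$ as $A(t)$ does, and they derived the formula
\begin{equation}\label{sum}
\Ifree(A(t):B)=\sum_{n\geq1}\frac2n\,\otoc_n^2 .
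\end{equation}
In the chaotic models that they simulated, the FMI and its partial sums decay monotonically, at about the same time as $\otoc_2$. Their work leaves three questions.
\begin{enumerate}
\item[(i)] In large-$N$ models such as SYK, does the FMI decay at the scrambling time, or do the higher orders need longer?
\item[(ii)] Can the FMI be found analytically, as a function of time, in a many-body model?
\item[(iii)] Can the FMI of a chaotic system decay later than $\otoc_2$? Must it decay monotonically?
\end{enumerate}

We address these questions in the SYK model and its Brownian version, with $q$-body interactions for a fixed even $q\geq4$. We always send $N\to\infty$ in each term of \eqref{sum} before summing. Our results are as follows.

\begin{enumerate}
\item {\it One correlator controls all orders.} In the SYK model at any fixed positive temperature, the few-body algebras at several times are jointly asymptotically free exactly when the OTOC of two fermion bilinears vanishes for each pair of times (Theorem~\ref{thm:criterion}). The times may depend on $N$ in any way. At infinite temperature the statement holds for every $O(N)$-invariant ensemble of dynamics. So if the scrambling time is defined by this OTOC, it is also the time at which the FMI of all few-body strings has decayed. For the static model this is an equivalence; we do not prove that the bilinear OTOC decays.

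\item {\it All OTOCs through the scrambling window.} For the Brownian model, put
\begin{equation}\label{tstar}
\kappa=q-2,\qquad t_*=\frac1\kappa\log\frac N2 .
\end{equation}
Let $A$ and $B$ be disjoint Majorana strings of lengths $K$ (fixed) and $K'\leq N^{1/100}$. We express every $\otoc_n$ of a typical realization as a finite sum over chord diagrams, with a polynomially small error, up to times beyond $t_*$ (Theorem~\ref{thm:formula}). Together with the first result, this shows that few-body operators a time $t$ apart become free if and only if $t-t_*\to+\infty$ (Theorem~\ref{thm:threshold}).

\item {\it Scrambling without freeness.} If $K'\to\infty$ in this model, $\otoc_2$ decays at time $t_*-\kappa^{-1}\log K'$. Afterwards $|\otoc_4|$ returns to $1$, and the FMI stays infinite, until $t_*-(2\kappa)^{-1}\log K'$ (Theorem~\ref{thm:long}). For $K'$ a power of $N$, the delay is a fixed fraction of the scrambling time.

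\item {\it A closed formula, and a revival.} If we then also let $K\to\infty$, the initial decay is
\begin{equation}\label{theta_intro}
\Ifree=\sum_{j\geq1}\frac{e^{-2j^2\Lambda}}{j},\qquad \Lambda=\frac{2KK'}{N}\,e^{\kappa t}.
\end{equation}
The FMI reaches zero, later becomes infinite again, and then vanishes a second time (Corollary~\ref{cor:fmi}). Its partial sums fail to be monotonic already for suitable strings of fixed length.
\end{enumerate}

Late-time freeness in holographic theories was argued for in~\cite{CPW}. Penington and Tabor~\cite{PT} constructed an algebra that interpolates between tensor and free independence in two-dimensional gravity, and a different family of higher-point correlators was computed in~\cite{HR}. The four-point function in the scrambling window is known from eikonal and scramblon resummations~\cite{SS,GKZ,SYY}; see~\cite{GG} for recent work. The diagrams in Theorem~\ref{thm:formula} are those that such resummations suggest, and they have the form of Speicher's generalized statistics~\cite{Speicher}. Our contribution there is a proof from the microscopic model, at every order and for growing $K'$, and its consequences for the FMI. Dynamical freeness has also been derived from the full eigenstate thermalization hypothesis~\cite{FKP}, for Wigner Hamiltonians~\cite{CES}, for dual-unitary circuits~\cite{CK}, and for circuits containing large Haar-random gates~\cite{FC,Dowling}. To our knowledge, neither the criterion of Theorem~\ref{thm:criterion} nor the delayed and non-monotonic decay has been established before.

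The paper is organized as follows. Section~\ref{sec:setup} defines the models. Section~\ref{sec:criterion} proves the criterion for freeness, and Section~\ref{sec:formula} proves the formula for the Brownian model. Section~\ref{sec:fmi} applies both to the FMI. Section~\ref{sec:discussion} lists what remains open. The proofs of several lemmas are in the appendices.

\section{Models and free mutual information}\label{sec:setup}

Let $N$ be even, and let $\psi_1,\dots,\psi_N$ be Hermitian operators on $\mathbb C^{2^{N/2}}$ with $\{\psi_i,\psi_j\}=2\delta_{ij}$. We call the index $i$ a \emph{flavor}. For $I=\{i_1<\dots<i_k\}$, the \emph{string}
\begin{equation}
\psi_I=\ii^{k(k-1)/2}\psi_{i_1}\cdots\psi_{i_k}
\end{equation}
is a Hermitian involution, traceless if $I\neq\emptyset$. Each $O\in O(N)$ acts by an automorphism that sends $\sum_iv_i\psi_i$ to $\sum_i(Ov)_i\psi_i$.

We write $X(t)=U_t^\dagger XU_t$. The \emph{SYK model} has
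\begin{equation}
U_t=e^{-\ii Ht},\qquad H=\sum_{|I|=q}J_I\psi_I,
\end{equation}
with independent centered Gaussians $J_I$ of variance $N/\binom Nq$. The \emph{Brownian SYK model}~\cite{SSS,Sund} is the Stratonovich equation
\begin{equation}\label{brownian}
dU_t=-\frac{\ii}{2}\binom{N-1}{q-1}^{-1/2}\sum_{|I|=q}\psi_IU_t\circ db_I(t),\qquad U_0=1,
\end{equation}
with independent standard Brownian motions $b_I$. In both models the law of $(U_t)$ is $O(N)$-invariant, because $O(N)$ acts orthogonally on the real span of the strings of length $q$. We use this symmetry through the following form of Wick's rule.

\begin{lemma}\label{lem:wick}
Let $F$ be an $O(N)$-invariant multilinear function of $2\ell$ vectors in $\mathbb R^N$, with $\ell\leq N$. For a pairing $\pi$ of the arguments, let $F_\pi$ be the value of $F$ when each pair is given its own basis vector. Then $F(e_{i_1},\dots,e_{i_{2\ell}})=\sum_\pi F_\pi$, where the sum is over the pairings that only join equal indices.
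\end{lemma}
\begin{proof}
The first fundamental theorem for $O(N)$~\cite{Weyl} says that $F=\sum_\pi c_\pi\prod_{ab\in\pi}v_a\cdot v_b$ for some constants $c_\pi$. Giving each pair of $\pi$ its own basis vector shows that $c_\pi=F_\pi$.
\end{proof}

Following~\cite{VW}, we use the partial sums
\begin{equation}\label{partial}
\Ifree^{(m)}=\sum_{n=1}^m\frac2n\,\otoc_n^2,\qquad\text{and define}\qquad \Ifree=\lim_{m\to\infty}\lim_{N\to\infty}\Ifree^{(m)}\in[0,\infty]
\end{equation}
whenever the inner limits exist in probability. This is the order of limits used in free probability. It differs from the exponentially fine cutoffs at fixed dimension that are also studied in~\cite{VW}.

\section{Freeness from the four-point function}\label{sec:criterion}

In this section $\langle X\rangle=\Tr[\rho X]$, in one of two settings:
\begin{enumerate}
\item[(S1)] $\rho$ is maximally mixed, and $(U_t)$ is any random family of unitaries with an $O(N)$-invariant law;
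\item[(S2)] $U_t$ is the SYK evolution and $\rho=e^{-\beta H}/\Tr e^{-\beta H}$, with $0\leq\beta<\infty$ fixed.
\end{enumerate}
Let $t_1,\dots,t_r$ be times that may depend on $N$. An \emph{alternating word} is a product
\begin{equation}\label{word}
w=\psi_{I_1}(t_{a_1})\cdots\psi_{I_n}(t_{a_n}),\qquad a_1\neq a_2,\ \dots,\ a_{n-1}\neq a_n,
\end{equation}
where $n\geq1$ and the nonempty sets $I_1,\dots,I_n$ do not depend on $N$. We call the factors \emph{blocks} and the individual Majoranas \emph{letters}. We say that the few-body algebras at these times are \emph{asymptotically free} if $\E|\langle w\rangle|^2\to0$ for every alternating word. The nonempty strings span the centered operators, so this is the usual definition, imposed on single realizations.

With $A=\ii\psi_1\psi_2$, define
\begin{equation}\label{Edef}
\sE(s,t)=\E\big\langle\psi_3(s)\,A(t)\,\psi_3(s)\psi_4(s)\,A(t)\,\psi_4(s)\big\rangle .
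\end{equation}
In setting (S1) this is exactly the mean of $\otoc_2$ for $A(t)$ and $B(s)$, with $B=\ii\psi_3\psi_4$. In setting (S2) it is the thermal OTOC of the same operators, with $\rho$ inserted between the two Majoranas of one copy of $B$.

\begin{theorem}\label{thm:criterion}
In either setting, the few-body algebras at times $t_1,\dots,t_r$ are asymptotically free if and only if $\sE(t_a,t_b)\to0$ for all $a\neq b$. In setting (S1), every alternating word with $\ell$ letters satisfies
\begin{equation}\label{quant}
\E|\tau(w)|^2\leq C_\ell\Big(\max_{a\neq b}|\sE(t_a,t_b)|+\frac1N\Big)^{1/4},
\end{equation}
where $C_\ell$ depends only on $\ell$.
\end{theorem}

Wick's rule reduces a word to diagrams in which each flavor appears twice. Most of these diagrams have crossings and contain no four-point function. The idea of the proof is that applying the Cauchy--Schwarz inequality to the shortest chord produces one.

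For a random operator $R$, put $\|R\|_\rho^2=\E\langle R^\dagger R\rangle$. Call a sequence of random contractions \emph{negligible} if $\|R\|_\rho\to0$.

\begin{lemma}\label{lem:ideal}
If $R$ is negligible and $V,V'$ are products of a bounded number of letters, then $\E|\langle VRV'\rangle|\to0$. In setting (S1), $\E|\langle VRV'\rangle|\leq\|R\|_\rho$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\E|\langle VRV'\rangle|\leq\|RV'\|_\rho$. In (S1) this equals $\|R\|_\rho$. In (S2) it is enough to show that $R\psi$ is negligible for one letter $\psi=\psi_i(t)$.

The relative entropy of $\psi\rho\psi$ to $\rho$ is $S=\beta\langle\psi_iH\psi_i-H\rangle$. Its mean does not depend on $i$, and $\sum_i\psi_iH\psi_i=(N-2q)H$. Hence $\E S\leq2q\beta\,\E\|H\|/N$. The standard bound for Gaussian matrix series~\cite{Tropp} gives
\[
\E\|H\|\leq\Big(2\log(2\cdot2^{N/2})\sum_I\Var J_I\Big)^{1/2}=O(N),
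\]
so $\E S\leq C$. For $0\leq Q\leq1$ and $x>0$, the Gibbs variational principle and the Golden--Thompson inequality give
\[
x\langle\psi Q\psi\rangle\leq S+\log\langle e^{xQ}\rangle\leq S+e^x\langle Q\rangle .
\]
Take $Q=R^\dagger R$ and average. Then $\limsup_N\|R\psi\|_\rho^2\leq C/x$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The condition is necessary because \eqref{Edef} is the mean of an alternating word.

For the converse, apply Lemma~\ref{lem:wick} to $\E\langle w\rangle\langle w^\dagger\rangle$. It becomes a sum of at most $(2\ell-1)!!$ terms
\begin{equation}\label{term}
\E\,\langle w_1\rangle\langle w_2\rangle .
\end{equation}
Here $w_1$ and $w_2$ are $w$ and $w^\dagger$ with the flavors relabelled so that each occurs exactly twice in total. No flavor occurs twice in one block, since only letters of equal flavor are paired. By invariance, we may replace both occurrences of a flavor by any flavor not used elsewhere, and average over these $N-O(1)$ choices. We denote this average by ${\rm avg}$.

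\emph{Case 1: some flavor occurs once in $w_1$ and once in $w_2$.} For a real unit vector $v$, the operator $\sum_jv_j\psi_j(t)$ is unitary. Treating real and imaginary parts separately, we get $\sum_j|\langle V\psi_j(t)V'\rangle|^2\leq2$ for any unitaries $V,V'$. Averaging over the flavor and using Cauchy--Schwarz shows that \eqref{term} is $O(1/N)$.

\emph{Case 2: every flavor of $w_1$ occurs twice in $w_1$.} Choose a flavor $i$ whose two blocks are as close as possible, and let $t_a$ and $t_b$ be the times of the left and right block. We claim that, up to a phase,
\begin{equation}\label{shape}
w_1=V_1\;\psi_i(t_a)\,\psi_k(t_c)\,V\,\psi_i(t_b)\;V_2,
\end{equation}
where $c\neq a$ and the flavor $k$ does not occur in $V$. To see this, move the two letters $\psi_i$ to the inner ends of their blocks. If there are blocks between them, these contain no repeated flavor, by the choice of $i$. We then let $\psi_k(t_c)$ be their first letter. If the two blocks are adjacent, take a new flavor $k$ and write $\psi_i(t_b)=-\psi_k(t_b)\psi_i(t_b)\psi_k(t_b)$. This gives \eqref{shape} with $c=b$ and $V=1$.

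Averaging over $i$ bounds the modulus of \eqref{term} by $\E|\langle V_1RV_2\rangle|$, where
\[
R={\rm avg}_i\;\psi_i(t_a)\psi_k(t_c)V\psi_i(t_b).
\]
The diagonal terms in $R^\dagger R$ have total weight $O(1/N)$. So for any fixed admissible $i\neq j$,
\begin{equation}\label{RR}
\|R\|_\rho^2=\E\big\langle\psi_i(t_b)V^\dagger\cdot\psi_k(t_c)\,\psi_i(t_a)\psi_j(t_a)\,\psi_k(t_c)\cdot V\psi_j(t_b)\big\rangle+O(1/N).
\end{equation}
The flavor $k$ now occurs only in the middle factor. We may therefore replace that factor by
\[
R'={\rm avg}_k\;\psi_k(t_c)\psi_i(t_a)\psi_j(t_a)\psi_k(t_c).
\]
Expanding the square once more gives
\begin{equation}\label{RRprime}
\|R'\|_\rho^2=\sE(t_c,t_a)+O(1/N).
\end{equation}
Thus $R'$ is negligible. Lemma~\ref{lem:ideal} and \eqref{RR} show that $R$ is negligible, and a second use of the lemma shows that \eqref{term} tends to zero.

In setting (S1), the same steps bound \eqref{term} by $\|R\|_\rho$ and give $\|R\|_\rho^2\leq\|R'\|_\rho+O(1/N)$. With \eqref{RRprime}, this is \eqref{quant}.
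\end{proof}

\section{An explicit formula for the higher-point OTOCs}\label{sec:formula}

From now on we consider the Brownian model \eqref{brownian} in the maximally mixed state. Let $W$ be the Gamma random variable with
\begin{equation}
\E e^{-xW}=\Phi(x)\equiv(1+\kappa x)^{-1/\kappa}.
\end{equation}
For even $n$, place points $A_1,B_1,\dots,A_n,B_n$ in this order on a circle. Draw a pairing $\pi$ of the $A$-points, or of the $B$-points, as a set of chords. Let $\sgn\pi$ be $-1$ to the number of its crossings, so that $\Pf[h_{ab}]=\sum_\pi\sgn\pi\prod_{ab\in\pi}h_{ab}$.

A \emph{diagram} consists of $K$ pairings $\pi_l$ of the $A$-points and $K'$ pairings $\pi'_l$ of the $B$-points. Each of its chords $p$ carries an independent copy $W_p$ of $W$. Define
\begin{equation}\label{Fdef}
F_n^{K,K'}(\lambda)=\sum_{\rm diagrams}\ \prod_l\sgn\pi_l\prod_l\sgn\pi'_l\ \ \E\exp\Big(-\lambda\sum_{p\times p'}W_pW_{p'}\Big),
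\end{equation}
where the inner sum is over the crossings of an $A$-chord $p$ with a $B$-chord $p'$. Summing over the $B$-chords gives
\begin{equation}\label{Qdef}
F_n^{K,K'}(\lambda)=\sum_{\pi_1,\dots,\pi_K}\prod_l\sgn\pi_l\ \E\,Q(\lambda\mathbf W)^{K'},\qquad Q(x)=\Pf\Big[\Phi\Big(\sum_{p\times cd}x_p\Big)\Big].
\end{equation}
Here $x=(x_p)$ and $\mathbf W=(W_p)$ are indexed by the $A$-chords, and $cd$ is the chord from $B_c$ to $B_d$.

\begin{theorem}\label{thm:formula}
Fix $q$, $n$ and $K\geq1$. Let $A$ and $B$ be disjoint strings of lengths $K$ and $K'$, and let $t\geq0$. Suppose that
\[
1\leq K'\leq N^{1/100},\qquad\lambda\equiv e^{\kappa(t-t_*)}=\frac{2e^{\kappa t}}N\leq N^{1/100}.
\]
If $n$ is even, then
\begin{equation}\label{main}
\E\,\Big|\otoc_n-(-1)^{KK'n/2}F_n^{K,K'}(\lambda)\Big|^2\leq CN^{-1/10}.
\end{equation}
If $n$ is odd, then $\E\,\otoc_n^2\leq CN^{-1/10}$. The constant $C$ depends only on $q,n,K$.
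\end{theorem}

For two single fermions, the first cases are
\begin{equation}
F_2^{1,1}=\E\,\Phi(\lambda W),\qquad F_4^{1,1}=\E\,\Phi\big(\lambda(W_1+W_2)\big)^2-4\Var\Phi(\lambda W).
\end{equation}
At large $\lambda$ the variance is of order $\lambda^{-1/\kappa}$, while the first term of $F_4^{1,1}$ is $O(\lambda^{-2/\kappa}\log\lambda)$. So $\otoc_4$ changes sign, in line with the oscillations seen numerically in~\cite{VW}.

To prove the theorem we evolve $A$ forward and $B$ backward until they meet, and replace each evolution by a branching process. Branching is a familiar description of operator growth~\cite{RSS}, but there are two obstacles here. The two sizes multiply to about $N$, so at least one operator grows large enough to collide with itself. Also, \eqref{Fdef} has exponentially many terms in $K'$, with both signs. Lemma~\ref{lem:generator}(b) handles the first obstacle and Lemma~\ref{lem:pfaffian} the second. In the rest of this section $N$ is large, and constants depend only on $q,n,K$.

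\subsection{Replica tensors and their symbols}

Let $n$ be even. Introduce $nN$ Majoranas $\psi_i^a$, with $a=1,\dots,n$, and identify $\bX=X_1\otimes\dots\otimes X_n$ with $X_1^1\cdots X_n^n$. For $S\subset\{1,\dots,n\}$, let $\psi_i^S=\prod_{a\in S}\psi_i^a$ in increasing order. The products $\prod_i\psi_i^{S_i}$ form a basis. We call $S_i$ the \emph{pattern} of flavor $i$, and call the basis element \emph{even} if every $|S_i|$ is even. Reordering the factors shows that
\begin{equation}\label{pairs}
\psi_J^a\psi_J^b=\prod_{j\in J}\psi_j^a\psi_j^b\quad(a<b),\qquad\psi_J^{\otimes n}=\prod_{j\in J}\psi_j^{\{1,\dots,n\}}.
\end{equation}

We give tensors the norm whose unit ball is the convex hull of the tensor products of contractions of definite fermion parity. For such products we set
\begin{equation}
(\bX|\bY)=\pm\,\tau(X_1Y_1\cdots X_nY_n),
\end{equation}
where the sign is that of the permutation of the odd factors taking $X_1\cdots X_nY_1\cdots Y_n$ to this order. We extend this bilinearly. Then $|(\bX|\bY)|\leq\|\bX\|\|\bY\|$. On even basis elements the form factorizes over flavors:
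\begin{equation}\label{factor}
\Big(\prod_i\psi_i^{R_i}\Big|\prod_i\psi_i^{S_i}\Big)=\prod_i\varepsilon(R_i,S_i),\qquad\varepsilon(R,S)=(-1)^{\#\{(a,c)\in R\times S\,:\,c<a\}}.
\end{equation}
It vanishes if exactly one of the two basis elements is even. For two-element patterns, $\varepsilon(R,S)=-1$ precisely when the $A$-chord $R$ crosses the $B$-chord $S$.

By It\^o's formula, $\E\,X_1(t)\otimes\dots\otimes X_n(t)=e^{t\sG}\bX$, where
\begin{equation}
\sG=\binom{N-1}{q-1}^{-1}\sum_{|I|=q}\sG_I,\qquad\sG_I=-\frac18\Big({\rm ad}\sum_a\psi_I^a\Big)^2 .
\end{equation}
Thus $e^{t\sG}$ is a contraction. Each $\sG_I$ has norm at most $n^2/2$ and is symmetric for $(\cdot|\cdot)$. On two replicas,
\begin{equation}\label{chain}
\sG_I(\psi_J\otimes\psi_J)=\begin{cases}\psi_{J\triangle I}\otimes\psi_{J\triangle I}-\psi_J\otimes\psi_J,&|I\cap J|\text{ odd},\\0,&|I\cap J|\text{ even}.\end{cases}
\end{equation}
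On $\psi_J\otimes\psi_{J'}$, the operator $\sG_I$ preserves $J\triangle J'$. Hence, for any unitary $Y$, the weights $\E|\tau(\psi_JY(t))|^2$ evolve as the law of a Markov chain $J_t$ with the jumps \eqref{chain}. Its total jump rate is at most $|J|$, and a jump adds at most $\kappa$ flavors. Therefore
\begin{equation}\label{size}
\E|J_t|\leq e^{\kappa t}\,\E|J_0| .
\end{equation}

Now take commuting variables $g_S$, one for each nonempty even $S$, and put $g_\emptyset=1$. The \emph{symbol} $\sigma$ is the linear map that sends an even basis element to $\prod_ig_{S_i}$ and all other basis elements to zero. It is multiplicative on tensors that involve disjoint sets of flavors. For a monomial $f$ of degree at most $N$, let $[f]$ be the average of the basis elements with symbol $f$, and extend linearly. Then $[\sigma(\bX)]$ is the average of $\bX$ over all permutations and sign changes of the flavors.

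Let $\sR(M)$ be the convex hull of the symbols of $X_1\otimes\dots\otimes X_n$, where the $X_a$ are unitaries of definite parity built from a common set of $M$ flavors. This set does not depend on $N$, and is invariant under multiplication by phases. It has three immediate properties:
\begin{itemize}
\item it contains every polynomial of degree at most $M$ whose coefficients have $\ell^1$ norm at most one;
\item $\sR(M)\sR(M')\subset\sR(M+M')$;
\item if $f\in\sR(M)$ and $M\leq N$, then $\|[f]\|\leq1$.
\end{itemize}
The next three lemmas are proved in Appendix~\ref{app:formula}.

\begin{lemma}\label{lem:generator}
There is a derivation $\sL$ of the polynomial ring, with $\sL g_{ab}=g_{ab}^{q-1}-g_{ab}$, such that the following hold for $f\in\sR(M)$ and $M\leq N/2$.
\begin{enumerate}
\item[(a)] $\|\sG[f]-[\sL f]\|\leq CM^2/N$.
\item[(b)] For $f'\in\sR(M')$, $M'\leq N$ and $r\geq0$,
\[
\big|\big(\sG[f]-[\sL f]\,\big|\,e^{r\sG}[f']\big)\big|\leq C\,\frac{M^2}N\sqrt{\frac{M'e^{\kappa r}}N}.
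\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pfaffian}
Let $\phi$ be an odd polynomial of degree at most $D$, with nonnegative coefficients and $\phi(1)\leq1$. Then $P=\Pf[\phi(g_{ab})]$ lies in $(1+C/m)\,\sR(mD)$ for every integer $m\geq n$. In particular, $P^j\in C\,\sR(nK'^2D)$ for $0\leq j\leq K'$.
\end{lemma}

\begin{lemma}\label{lem:evaluation}
Let $\varpi$ be a probability distribution on even patterns, and put $\xi_S=\sum_R\varpi(R)\varepsilon(R,S)$. Then $|f(\xi)|\leq1$ for every $f\in\sR(M)$. If $\varpi$ is the empirical distribution of the $N$ patterns of an even basis element $\bX$, and $M\leq N$, then $|(\bX|[f])-f(\xi)|\leq M^2/N$.
\end{lemma}

\subsection{The branching process}

Let $Z_s$ be the size of a population that starts with one individual, in which each individual is replaced by $q-1$ others at rate one. Then $Z_s$ is odd, and $\phi_s(g)=\E g^{Z_s}$ solves $\partial_s\phi_s=(g^{q-1}-g)\phi_s'$. The solution is
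\[
\phi_s(g)=\Phi\big(e^{\kappa s}(g^{-\kappa}-1)/\kappa\big),\qquad0<g\leq1 .
\]
Since $x\Phi'(x)$ is bounded, it follows that
\begin{equation}\label{phiPhi}
|\phi_s(1-z)-\Phi(e^{\kappa s}z)|\leq Cz\qquad(0\leq z\leq\tfrac12).
\end{equation}
The variable $(Z_s-1)/\kappa$ is negative binomial, and the martingale $e^{-\kappa s}Z_s$ converges to a copy of $W$. We have
\begin{equation}\label{moments}
\E Z_s^r\leq C_re^{r\kappa s},\qquad\E(W-e^{-\kappa s}Z_s)^2=\kappa e^{-\kappa s}.
\end{equation}

Let $\phi_s^D$ be the part of $\phi_s$ of degree at most $D$, and put $P_s^D=\Pf[\phi_s^D(g_{ab})]$. Then
\[
(g^{q-1}-g)\,\partial_g\phi_s^D-\partial_s\phi_s^D=\sum_{D-\kappa<l\leq D}l\,\mathbb P(Z_s=l)\,g^{l+\kappa}.
\]
If $N^{1/100}e^{\kappa s}\leq D\leq N$, Markov's inequality and \eqref{moments} with a large $r$ therefore give
\begin{equation}\label{trunc}
\|(\partial_s-\sL)P_s^D\|_{\ell^1}\leq CN^{-2},\qquad\mathbb P(Z_s>D)\leq CN^{-2}.
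\end{equation}

Finally, for every $\xi$ as in Lemma~\ref{lem:evaluation} and every $x\geq0$,
\begin{equation}\label{bounded}
|P_s^D(\xi)|\leq1,\qquad|Q(x)|\leq1 .
\end{equation}
The first bound follows from Lemmas~\ref{lem:pfaffian} and~\ref{lem:evaluation} by letting $m\to\infty$. For the second, take $s$ large, give each chord $p$ the probability $e^{-\kappa s}x_p/2$, and give the rest to the empty pattern. Then let $D\to\infty$ and $s\to\infty$, using \eqref{phiPhi}.

\subsection{Proof of Theorem~\ref{thm:formula}}

\emph{Step 1: fluctuations.} Consider the martingale given by the conditional expectation of $\otoc_n$ on the noise up to time $s$. By It\^o's formula and cyclicity of the trace, its increment is
\[
\tfrac12\binom{N-1}{q-1}^{-1/2}\sum_I\tau(\psi_IV_s)\,db_I .
\]
Here $V_s$ is an average of sums of $2n$ unitaries and does not depend on $I$. The strings are orthonormal, so $\sum_I|\tau(\psi_IV_s)|^2\leq4n^2$. Hence $\Var\otoc_n\leq n^2t/\binom{N-1}{q-1}$, where $t=O(\log N)$.

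For odd $n$ the mean vanishes, as one sees by changing the sign of one flavor of $A$. It remains to compute, for even $n$ and up to $O(N^{-1/20})$,
\[
\mathcal O\equiv(-1)^{KK'n/2}\,\E\,\otoc_n=(A^{\otimes n}|e^{t\sG}B^{\otimes n}).
\]

\emph{Step 2: Wick's rule.} If $\bX$ and $\bY$ involve disjoint sets of flavors, then $(\bX|e^{t\sG}\bY)$ depends only on their symbols, by invariance under permutations and sign changes. Call this bilinear form $\mathcal B$. Lemma~\ref{lem:wick} and \eqref{pairs} give the exact identity
\[
\mathcal O=\mathcal B(P_0^K,P_0^{K'}),\qquad P_0=\Pf[g_{ab}].
\]
Independent random sets of $M$ and $M'$ flavors meet with probability at most $MM'/N$. So $\mathcal B(f,f')$ and $([f]|e^{t\sG}[f'])$ differ by at most $2MM'/N$ for $f\in\sR(M)$ and $f'\in\sR(M')$. By Lemma~\ref{lem:pfaffian},
\begin{equation}\label{step2}
\mathcal O=\big([P_0^K]\,\big|\,e^{t\sG}[P_0^{K'}]\big)+O(K'^2/N).
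\end{equation}

We now split the time unequally. Put $\eta=1/100$ and
\[
u=\min\Big(t,\frac4{7\kappa}\log N\Big),\quad v=t-u,\quad D=\lceil N^{4/7+\eta}\rceil,\quad D'=\lceil N^{3/7+2\eta}\rceil.
\]
Then $e^{\kappa u}\leq N^{4/7}$ and $e^{\kappa v}\leq N^{3/7+\eta}$. Let $f_s=(P_s^D)^K$ and $f'_s=(P_s^{D'})^{K'}$.

\emph{Step 3: evolving $A$.} For $0\leq s\leq u$,
\[
\frac d{ds}\big([f_s]\,\big|\,e^{(t-s)\sG}[f_0']\big)=\big([(\partial_s-\sL)f_s]+[\sL f_s]-\sG[f_s]\,\big|\,e^{(t-s)\sG}[f_0']\big).
\]
The first term is $O(N^{-2})$ by \eqref{trunc}. Since $K$ is fixed, \eqref{moments} shows that the coefficients of $f_s$, weighted by the square of the degree, have $\ell^1$ norm at most $Ce^{2\kappa s}$. Apply Lemma~\ref{lem:generator}(b) to each monomial, with $M'=nK'^2$. The other two terms together are then at most $CK'N^{-3/2}e^{2\kappa s}e^{\kappa(t-s)/2}$. Integrating over $s$ and using \eqref{step2},
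\begin{equation}\label{step3}
\mathcal O=\big([f_u]\,\big|\,e^{v\sG}[f_0']\big)+O(N^{-1/7+3\eta/2}).
\end{equation}

\emph{Step 4: evolving $B$.} Let $M=nK'^2D'$, so that $M^2/N=O(N^{-1/7+8\eta})$. For $0\leq s\leq v$, Lemma~\ref{lem:pfaffian} and \eqref{trunc} give
\[
f_s'\in C\,\sR(M),\qquad(\partial_s-\sL)f_s'=K'(P_s^{D'})^{K'-1}(\partial_s-\sL)P_s^{D'}\in\frac CN\,\sR(2M).
\]
By Lemma~\ref{lem:generator}(a), the derivative of $e^{(v-s)\sG}[f'_s]$ has norm at most $CM^2/N$. Since $\|[f_u]\|\leq C$,
\begin{equation}\label{step4}
\mathcal O=([f_u]\,|\,[f_v'])+O(N^{-1/7+8\eta}\log N).
\end{equation}

\emph{Step 5: the overlap.} With independent copies $Z_p$ of $Z_u$,
\[
f_u=\sum_{\pi_1,\dots,\pi_K}\prod_l\sgn\pi_l\ \E\Big[\prod_pg_p^{Z_p};\ \text{all }Z_p\leq D\Big].
\]
The tensor $[f'_v]$ is invariant under permutations of the flavors. So Lemma~\ref{lem:evaluation} shows that its overlap with each monomial above is
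\[
P_v^{D'}(\xi)^{K'}+O(M^2/N),\qquad\xi_{cd}=1-\frac2N\sum_{p\times cd}Z_p .
\]
By \eqref{phiPhi} and \eqref{trunc}, $P_v^{D'}(\xi)=Q(x)+O(D/N)$, where $x_p=\lambda e^{-\kappa u}Z_p$. The function $Q$ is Lipschitz, so by \eqref{moments} we may replace $x$ by $\lambda\mathbf W$ at a mean cost $O(\lambda e^{-\kappa u/2})$. By \eqref{bounded}, taking the $K'$-th power multiplies these errors by at most $K'$. Whether $u<t$ or $u=t$, we have
\[
K'\big(D/N+\lambda e^{-\kappa u/2}\big)=O(N^{-1/4}).
\]
Dropping the restriction $Z_p\leq D$ costs $O(N^{-2})$, and what remains is \eqref{Qdef}. Since $1/7-8\eta>1/20$, the theorem follows. \qed

\section{Free mutual information in the Brownian SYK model}\label{sec:fmi}

\subsection{Few-body operators: a sharp threshold}

In the Brownian model $\sE(s,t)$ depends only on $|t-s|$, and we write it as $\sE(|t-s|)$. Theorem~\ref{thm:formula} covers times up to a little beyond $t_*$. The next lemma, proved in Appendix~\ref{app:fmi}, covers all later times.

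\begin{lemma}\label{lem:persist}
For all $t\geq T\geq0$, we have $|\sE(t)|\leq\sqrt{|\sE(T)|}+CN^{-1/2}$.
\end{lemma}

\begin{theorem}\label{thm:threshold}
In the Brownian SYK model, the few-body algebras at times $t_1,\dots,t_r$ are asymptotically free if and only if $|t_a-t_b|-t_*\to+\infty$ for all $a\neq b$. For fixed disjoint nonempty strings $A$ and $B$,
\begin{equation}
\Ifree(A(t):B)=\begin{cases}\infty,&t-t_*\to-\infty,\\0,&t-t_*\to+\infty.\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:formula}, $\sE(t)=F_2^{2,2}(\lambda)+o(1)$ for bounded $\lambda$. The function $F_2^{2,2}$ is the Laplace transform of a positive random variable, so it is positive and decreases to zero. Hence $\sE(t)$ stays away from zero along any subsequence on which $t-t_*$ is bounded above. If $t-t_*\to+\infty$, Lemma~\ref{lem:persist} gives $\limsup|\sE(t)|^2\leq F_2^{2,2}(\lambda)$ for every $\lambda$, so $\sE(t)\to0$. Theorem~\ref{thm:criterion} now gives the first claim and the vanishing of the FMI.

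If $t-t_*\to-\infty$, then $|\otoc_n|\to F_n^{K,K'}(0)=1$ for every even $n$, and the series \eqref{sum} diverges.
\end{proof}

\subsection{A long string: two scrambling times}

The constant in \eqref{quant} grows with the lengths of the strings. We now show that this is unavoidable. Define
\begin{equation}
T_1=t_*-\frac1\kappa\log K',\qquad T_2=t_*-\frac1{2\kappa}\log K',
\end{equation}
so that $K'\lambda=e^{\kappa(t-T_1)}$ and $K'\lambda^2=e^{2\kappa(t-T_2)}$.

\begin{theorem}\label{thm:long}
Let $A$ and $B$ be disjoint strings of lengths $K$ and $K'$, where $K\geq1$ is fixed, $K'$ is even, $K'\to\infty$ and $K'\leq N^{1/100}$. The following limits hold in probability. In each case, the OTOCs not listed tend to zero.
\begin{enumerate}
\item[(a)] If $t-T_1\to s\in[-\infty,\infty]$ and $t-T_2\to-\infty$, then
\begin{equation}\label{cheb}
\otoc_{2j}\to\cos^K(j\theta),\qquad\cos\theta=\Phi(e^{\kappa s}),\quad0\leq\theta\leq\frac\pi2,
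\end{equation}
and $\Ifree=\infty$.
\item[(b)] If $t-T_2\to s\in\mathbb R$, then
\begin{equation}\label{second}
\otoc_{4j}\to(-1)^{jK}F_{2j}^{K,K}\big(2q\,e^{2\kappa s}\big).
\end{equation}
\item[(c)] If $t-T_2\to+\infty$ and $t-t_*\to-\infty$, then all OTOCs tend to zero and $\Ifree=0$.
\end{enumerate}
\end{theorem}

Between $T_1$ and $T_2$ we have $\theta=\pi/2$, so $\otoc_2\to0$ while $|\otoc_4|\to1$. For $K=1$, \eqref{cheb} says that $A(t)$ and $BA(t)B$ have the joint moments of two Majorana modes at an angle $\theta$. The decay of $\otoc_2$ only records that these modes have become orthogonal. They still have to scramble with each other. By \eqref{second}, they do so in a copy of the few-body transition with twice the Lyapunov exponent.

The proof needs the expansion of $Q$ at zero, which is derived in Appendix~\ref{app:fmi}. Call a chord from $A_a$ to $A_b$ \emph{mixed} if $a$ and $b$ have different parities, \emph{red} if both are odd, and \emph{blue} if both are even.

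\begin{lemma}\label{lem:taylor}
We have $Q(x)=1-\sum_{p\ {\rm mixed}}x_p+O(|x|^2)$. If there are no mixed chords, then
\[
Q(x)=1-2q\sum_{p\ {\rm red},\ p'\ {\rm blue},\ p\times p'}x_px_{p'}+O(|x|^3).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
By Theorem~\ref{thm:formula} it is enough to find the limit of \eqref{Qdef}. In all three cases $\lambda\to0$. Since $|Q|\leq1$, we may take the limit at fixed $W_p>0$.

In case (a), $K'\lambda^2\to0$, so $Q(\lambda\mathbf W)^{K'}\to\exp(-e^{\kappa s}\sum_{p\ {\rm mixed}}W_p)$. The limit of \eqref{Qdef} is therefore $\Pf[h_{ab}]^K$, where $h_{ab}=\cos\theta$ for mixed chords and $h_{ab}=1$ otherwise. By Wick's theorem for the trace, this Pfaffian is
\[
\tau\big[(\psi_1(\cos\theta\,\psi_1+\sin\theta\,\psi_2))^j\big]=\cos j\theta .
\]
The sequence $\cos^{2K}(j\theta)$ has a positive Ces\`aro mean for every $\theta$. Hence $\sum_j\cos^{2K}(j\theta)/j$ diverges.

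In cases (b) and (c), $K'\lambda\to\infty$, so every term with a mixed chord tends to zero. The remaining pairings exist only if $n=4j$. Each is the union of a red and a blue pairing on $2j$ interlaced points each. Its sign is $(-1)^j$ times the product of their signs, since $(-1)^j$ is the sign of the permutation that separates the odd points from the even ones. In case (b), Lemma~\ref{lem:taylor} gives
\[
Q(\lambda\mathbf W)^{K'}\to\exp\Big(-2q\,e^{2\kappa s}\sum_{p\ {\rm red},\ p'\ {\rm blue},\ p\times p'}W_pW_{p'}\Big).
\]
Comparing with \eqref{Fdef} proves \eqref{second}.

In case (c), the limit is zero provided some red chord crosses a blue one. Such a crossing always exists. The shortest chord encloses a point of the other color, and the chord from that point cannot stay inside it.
\end{proof}

\subsection{A closed formula and revivals}

We now let the length of $A$ grow as well, after $N\to\infty$.

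\begin{corollary}\label{cor:fmi}
In the setting of Theorem~\ref{thm:long}, put $\Ifree=\lim_{m\to\infty}\lim_{K\to\infty}\lim_{N\to\infty}\Ifree^{(m)}$. In order of increasing time:
\begin{enumerate}
\item If $\Lambda=2KK'e^{\kappa t}/N\in(0,\infty)$ is fixed, then $\otoc_{2j}\to e^{-j^2\Lambda}$ and
\begin{equation}\label{theta}
\Ifree=\sum_{j\geq1}\frac{e^{-2j^2\Lambda}}j=\sum_{j\geq1}\frac{\otoc_2^{2j^2}}j .
\end{equation}
\item If $t=T_1+s$ with $s$ fixed, then $\Ifree=0$ when $\theta/\pi$ is irrational and $\Ifree=\infty$ when it is rational.
\item If $t-T_1\to+\infty$ and $t-T_2\to-\infty$, then $\Ifree=\infty$.
\item If $t-T_2\to+\infty$ and $t-t_*\to-\infty$, then $\Ifree=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\cos\theta=\Phi(\Lambda/K)$, so $K\theta^2\to2\Lambda$ and $\cos^K(j\theta)\to e^{-j^2\Lambda}$. In the second and third cases $\theta$ is fixed, and $\cos^{2K}(j\theta)$ tends to $1$ if $j\theta\in\pi\mathbb Z$ and to $0$ otherwise. The last case is Theorem~\ref{thm:long}(c).
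\end{proof}

In the first regime, the eigenphases of $(A(t)B)^2$ follow the heat kernel on the circle, with variance $2\Lambda$. The FMI \eqref{theta} decreases strictly from $\infty$ to $0$. At early times it equals $\frac12\log(1/\Lambda)+O(1)$, so it falls linearly at half the Lyapunov exponent $\kappa$.

In~\cite{VW}, monotonic decay of the partial sums is proposed as a test that separates chaotic from free-fermion dynamics. Brownian SYK can fail this test. For $K=1$, \eqref{cheb} gives
\begin{equation}
\Ifree^{(4)}\to\cos^2\theta+\tfrac12\cos^22\theta,
\end{equation}
which is $3/8$ at $\theta=\pi/3$ and then increases towards $1/2$. We obtained \eqref{cheb} as a limit of $F_n^{K,K'}$ for $K'\to\infty$. The increase therefore also occurs, as $N\to\infty$, for every sufficiently large \emph{fixed} even $K'$.

\section{Discussion and outlook}\label{sec:discussion}

For few-body operators in SYK models, the higher-point OTOCs add no new time scale: the decay of one bilinear OTOC forces freeness at every order. In the Brownian model a long string does add one, and the FMI detects it while $\otoc_2$ does not. We end with the questions that our arguments leave open.

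\begin{itemize}
\item {\bf The static model.} Theorem~\ref{thm:criterion} reduces few-body freeness at any fixed positive temperature to the decay of \eqref{Edef}, which we have proved only for Brownian couplings. An analog of Theorem~\ref{thm:formula} at low temperature should be comparable with the algebra of~\cite{PT}.

\item {\bf The full sum inside the window.} For strings of fixed length, Theorem~\ref{thm:formula} gives every partial sum at $t=t_*+O(1)$. We have not shown that the infinite series converges there. This requires a bound on $F_n^{K,K'}$ that is uniform in $n$.

\item {\bf Finer cutoffs.} Our results do not control the smallest eigenvalue spacings of $A(t)B$. They therefore do not determine the FMI at fixed dimension with the exponentially fine cutoffs of~\cite{VW}.

\item {\bf Longer strings.} The exponent $1/100$ was chosen for convenience. If the two time scales persist up to $K'$ of order $N$, then $\otoc_2$ would decay in a time $O(1)$, while freeness would take half the scrambling time.
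\end{itemize}

\appendix

\section{Details of the derivation of the OTOC formula}\label{app:formula}

\subsection{Proof of Lemma~\ref{lem:generator}}

Define $\sL g_S=\sigma(\sG_I\psi_i^S)$ for any $i\in I$, and extend by the Leibniz rule. Equations \eqref{pairs} and \eqref{chain} give $\sL g_{ab}=g_{ab}^{q-1}-g_{ab}$.

By convexity we may assume that $f=\sigma(\bX)$, where $\|\bX\|\leq1$ and $\bX$ involves only the flavors in $\mathcal M=\{1,\dots,M\}$. The operator $\sG_I$ acts only on the flavors in $I$, and preserves the parity of every pattern. It annihilates $\bX$ if $I$ misses $\mathcal M$. For each $i\in\mathcal M$ choose a set $I_i$ with $I_i\cap\mathcal M=\{i\}$. Checking on basis elements, we see that $\sigma(\sG_{I_i}\bX)$ does not depend on this choice, and that
\[
\sum_{i\in\mathcal M}\sigma(\sG_{I_i}\bX)=\sL f .
\]
Of the $\binom{N-1}{q-1}$ sets that contain $i$, a fraction at most $qM/N$ contain a second element of $\mathcal M$. Since $\sG$ commutes with permutations and sign changes of the flavors, it follows that
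\begin{equation}\label{defect}
\sG[f]-[\sL f]=\sum_Ic_I\,[\sigma(\sG_I\bX)],\qquad\sum_I|c_I|\leq\frac{2qM^2}N .
\end{equation}
This proves (a).

For (b), write $\bY=e^{r\sG}[f']=\E\,Y_1\otimes\dots\otimes Y_n$. Each $Y_c$ is obtained by placing a unitary on $M'$ random flavors and evolving it for a time $r$. By \eqref{size} and symmetry among the flavors, the strings that contain any given flavor have mean total weight at most $M'e^{\kappa r}/N$ in $Y_c$. With $\|X\|_2^2=\tau(X^\dagger X)$, this gives
\[
\E\,\big\|\psi_IY_c-Y_c\psi_I\big\|_2^2\leq4qM'e^{\kappa r}/N .
\]
The tensor $\bY$ is invariant under permutations and sign changes, so $([\sigma(\sG_I\bX)]|\bY)=(\bX|\sG_I\bY)$. Each of the $O(n^2)$ terms of $\sG_I\bY$ contains a commutator $\psi_IY_c-Y_c\psi_I$, and all its other factors are bounded. By H\"older's inequality, $|(\bX|\sG_I\bY)|\leq C\sqrt{M'e^{\kappa r}/N}$. Now use \eqref{defect}. \qed

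\subsection{Proof of Lemma~\ref{lem:pfaffian}}

We use a central limit construction of the kind introduced by Speicher~\cite{Speicher}. After rescaling, we may assume that $\phi$ is the generating function of a probability distribution on odd lengths. Draw $m$ independent lengths from it, and let $\Psi_1,\dots,\Psi_m$ be disjoint strings of these lengths. They anticommute, so $X=m^{-1/2}\sum_j\Psi_j$ is an odd unitary on at most $mD$ flavors. Hence
\[
\E\,\sigma(X^{\otimes n})=m^{-n/2}\sum_{j_1,\dots,j_n}\E\,\sigma(\Psi_{j_1}^1\cdots\Psi_{j_n}^n)\in\sR(mD).
\]
A term vanishes if some index occurs an odd number of times. By \eqref{pairs}, the terms in which every index that occurs does so exactly twice contribute $\alpha P$, where
\[
\alpha=m^{-n/2}\,m(m-1)\cdots(m-n/2+1),\qquad\alpha^{-1}\leq1+C/m .
\]
There are $O(m^{n/2-1})$ other terms, and each lies in $\sR(mD)$ before the factor $m^{-n/2}$ is included. Solving for $P$ proves the first claim. The second follows by taking $m=nK'$ and multiplying. \qed

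\subsection{Proof of Lemma~\ref{lem:evaluation}}

We may assume that $f=\sigma(\bY)$, where $\|\bY\|\leq1$ and $\bY$ involves only the first $M$ flavors. For even patterns $R_1,\dots,R_M$, put
\[
h(R_1,\dots,R_M)=\Big(\prod_{i\leq M}\psi_i^{R_i}\Big|\bY\Big),\qquad|h|\leq1 .
\]
By \eqref{factor}, $f(\xi)$ is the mean of $h$ when the $R_i$ are independent with law $\varpi$. This gives the first claim. Since $\varepsilon(R,\emptyset)=1$, the same formula shows that $(\bX|[f])$ is the mean of $h$ when the $R_i$ are drawn without replacement from the $N$ patterns of $\bX$. Sampling with and without replacement can be coupled to agree except with probability $M^2/(2N)$. \qed

\section{Details on the free mutual information}\label{app:fmi}

\subsection{Proof of Lemma~\ref{lem:persist}}

Let $J_s$ and $J'_s$ be independent copies of the chain \eqref{chain}, started from uniformly random two-element sets. The initial sets are disjoint with probability $1-O(1/N)$. By the symmetry of $\sG$,
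\begin{equation}\label{dual}
\sE(t)=\E\prod_{i\in J_{t-T}}\chi_i+O(1/N),\qquad\chi_i=\begin{cases}-1,&i\in J'_T,\\1,&i\notin J'_T.\end{cases}
\end{equation}
Write $\bar\chi_J$ for the average of $\chi_i$ over $i\in J$, and $\bar\chi$ for the average over all flavors. The case $t=T$ of \eqref{dual} gives $\E\bar\chi^2=\sE(T)+O(1/N)$.

Condition on $\chi$ and on the size of $J=J_{t-T}$. Then $J$ is uniform among the sets of that size. It is neither empty nor full, because the jumps of the chain are reversible and these two sets have none. Exchanging a random element of $J$ with a random element of its complement preserves the law of $J$. Therefore
\[
\E\prod_{i\in J}\chi_i=\E\Big[\bar\chi_J\,\bar\chi_{J^c}\prod_{i\in J}\chi_i\Big].
\]
One of $J$ and $J^c$ has at least $N/2$ elements. The average of $\chi$ over that set has conditional mean $\bar\chi$ and variance at most $2/N$. The other factors have modulus at most one. Hence $|\sE(t)|\leq(\E\bar\chi^2+2/N)^{1/2}+O(1/N)$, which proves the lemma. \qed

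\subsection{Proof of Lemma~\ref{lem:taylor}}

The function $Q$ is smooth, so it is enough to compute it when only one or two of the $x_p$ are nonzero. The endpoints of these chords cut the circle into arcs.

Suppose that two consecutive $B$-points lie in the same arc. Their mutual entry in the Pfaffian \eqref{Qdef} is $1$, and their entries with every other point agree. Subtracting one row and column from the other shows that both points can be deleted without changing $Q$. This also applies to $B_n$ and $B_1$, since $\sgn\pi$ is invariant under rotation of the circle. So only the parity of the number of $B$-points in each arc matters.

For one mixed chord, both arcs are odd, and $Q=\Phi(x_p)=1-x_p+O(x_p^2)$. For one or two chords of the same color, all arcs are even, and $Q=1$. For a red and a blue chord that do not cross, two $B$-points remain and neither chord separates them, so again $Q=1$. For a red and a blue chord that cross, all four arcs are odd, and
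\[
Q=\Phi(x_p)^2+\Phi(x_{p'})^2-\Phi(x_p+x_{p'})^2=1-(\Phi^2)''(0)\,x_px_{p'}+O(|x|^3).
\]
Finally, $(\Phi^2)''(0)=2(2+\kappa)=2q$. \qed

\end{document}
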